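# Linear bandits whose minimax regret is a Strahler number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the regret of a linear bandit with vanishing noise depends on the set in which the unknown vector lies. For every subset of the unit sphere and every horizon $T$, the minimax regret is, up to constants depending only on the dimension, the Horton–Strahler number of the dyadic tree of the set at resolution $T^{-1/2}$. Every growth rate from constant to logarithmic occurs, and metric entropy does not determine which. This follows from a description of all achievable regret bounds, as functions of the unknown vector and the horizon, which also gives a formula for the Bayes regret of every prior.

## 1 Introduction

**Background.** In a stochastic linear bandit (Lattimore and Szepesvári, 2020), a learner chooses actions $a_t$ and receives rewards $\langle\theta,a_t\rangle+\epsilon_t$, where $\theta$ is unknown. On the unit sphere of $\mathbb R^d$, noise of constant size leads to regret of order $\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). Lumbreras and Tomamichel (2024) obtained regret $O(d^4\log^3T)$ when the squared subgaussian parameter is at most $1-\langle\theta,a_t\rangle^2$.

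Their motivation was the measurement of a pure qubit, whose outcomes $\pm1$ have exactly this variance. For that problem, Lumbreras, Terekhov and Tomamichel (2024) proved bounds $O(\log^2T)$ and $\Omega(\log T)$. Lumbreras and Tomamichel (2026) extended the upper bound to pure states of any dimension. For bounded noise with vanishing variance, the variance-adaptive bound of Zhao et al. (2023) gives $d^2\,\mathrm{polylog}(T)$.

These guarantees concern the whole sphere or the whole manifold of states. Lumbreras and Tomamichel (2024) compare their algorithm to tuning a radio. Suppose that the listener also has a list of the stations, that is, a set $\mathcal E$ known to contain $\theta$. Which property of the list sets the cost of tuning? The natural guess is metric entropy, which governs cumulative risk in statistical estimation (Haussler and Opper, 1997). We show that the answer is a different quantity.

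**Our model and main result.** The action set is any compact subset of the sphere that contains $\theta$, and the noise has conditional variance at most $1-\langle\theta,a_t\rangle^2$. Our upper bounds hold for all such noise, including the subgaussian model above. Our lower bounds use rewards $\pm1$, and we do not claim them for the narrower subgaussian model.

Bisect the cube $[-2,2)^d$ repeatedly to obtain the tree of dyadic cubes. A *routing* $\chi$ selects one child of every cube, and a step to any other child is a *wrong turn*. Let $D_\chi(\theta,T)$ count the wrong turns on the way to $\theta$, down to the last cube of side at least $T^{-1/2}$.

The Strahler number of a finite rooted tree (Horton, 1945; Strahler, 1957) was introduced to classify river networks. A leaf has number $0$. Any other vertex takes the largest number among its children, plus one if at least two children attain it.

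**Theorem 1 (main result, informal version).** *Up to additive and multiplicative constants depending only on $d$, a regret bound $g(\theta,T)$ is achievable if and only if it dominates $D_\chi(\theta,T)$ for some routing $\chi$. In particular, the minimax regret over any set $\mathcal E$ is the Strahler number of the tree of cubes that meet $\mathcal E$ and have side at least $T^{-1/2}$.*

Section 6 gives the precise statement, together with a grid-free version that is tight within a factor $O(d^2)$. The table shows five subsets of the circle, with orders of growth for large $T$.

| Angles in $\mathcal E$ | Covering number at radius $T^{-1/2}$ | Minimax regret |
|---|---|---|
| $2^{-n}$ | $\log T$ | $1$ |
| $\sum_{i\ge1}\omega_i8^{-2^i}$, $\omega_i\in\{0,1\}$ | $\log T$ | $\log\log T$ |
| $2^{-n/\log n}$, $n\ge3$ | $\log T\log\log T$ | $\log\log\log T$ |
| $2^{-\sqrt n}$ | $\log^2T$ | $\log\log T$ |
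| $1/n$ | $T^{1/4}$ | $\log T$ |

The first two sets have comparable covering numbers and different regret. The third has larger covering numbers than the second and smaller regret. We also identify the sets on which a single policy can beat the logarithm at every point. Bounded regret is possible exactly on countable sets, and regret $o(\log T)$ exactly on sets of packing dimension zero.

The closest precedent we know is due to Kleinberg, Slivkins and Upfal (2019). For Lipschitz bandits with constant noise, they found a dichotomy between $\log T$ and $\sqrt T$ according to whether the compact space of arms is countable, with lower bounds built on trees of balls. Bounded regret for finitely many arms was studied by Bubeck et al. (2013) and Lattimore and Munos (2014). Our trees are metric relatives of the mistake trees of Littlestone (1988), whose scale-sensitive versions characterize noiseless online regression (Attias et al., 2023).

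**Technical challenges.** A strategy that explores at every scale pays at every scale, so it cannot go below $\log T$. Our strategy plays one candidate until the accumulated loss reaches a constant, much as the optical receiver of Kennedy (1973) nulls one hypothesis and waits for a photon. The waiting time estimates the distance to $\theta$, at a cost that does not depend on the number of scales crossed. The candidate is chosen, as in Littlestone's standard optimal algorithm, so that learning $\theta$ to within a small fraction of this distance lowers the Strahler number of the remaining set.

The difficulty is that each step has a constant budget and therefore fails with constant probability. One failure can raise the remaining Strahler number by an arbitrary amount. We therefore track the number of scales around $\theta$ at which the Strahler number changes. This potential falls after a success and rises only slightly, on average, after a failure.

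## 2 Notation and model

We write $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, where $d\ge2$, and $B(x,\rho)$ for a closed Euclidean ball. The covering number $N(\mathcal E,\delta)$ is the least number of balls of radius $\delta$ that cover $\mathcal E$. For a positive semidefinite matrix $V$, we write $V^+$ for its pseudoinverse and $\|z\|_V^2=z^{\mathsf T}Vz$. The constants $C,C_0$ are absolute. A subscript $d$, as in $C_d$ or $\asymp_d$, allows dependence on the dimension.

The action set $\mathcal A\subseteq\mathbb S^{d-1}$ is compact and known, and $\theta\in\mathcal A$. In round $t$ the learner chooses $a_t\in\mathcal A$, possibly at random, and observes $r_t=\langle\theta,a_t\rangle+\epsilon_t$. Let $\mathcal F_{t-1}$ contain the past and $a_t$. The noise is *admissible* if
$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le1-\langle\theta,a_t\rangle^2 .$$
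*Born noise* is the admissible noise for which $r_t\in\{-1,1\}$. The gap of an action is $\Delta(a)=1-\langle\theta,a\rangle=\frac12\|a-\theta\|^2$. The loss $\ell_t=1-r_t$ satisfies
$$\mathbb E[\ell_t\mid\mathcal F_{t-1}]=\Delta(a_t),\qquad \mathbb E[\ell_t^2\mid\mathcal F_{t-1}]\le\|a_t-\theta\|^2. \tag{1}$$

For a policy $\pi$, let $R_\pi(\theta,T)=\mathbb E\sum_{t\le T}\Delta(a_t)$ under Born noise, and let $\bar R_\pi(\theta,T)$ be the supremum of this expectation over admissible noise. For nonempty $\mathcal E\subseteq\mathcal A$, the minimax regret is
$$R^*(\mathcal E,T)=\inf_\pi\sup_{\theta\in\mathcal E}R_\pi(\theta,T).$$
All our upper bounds are proved for $\bar R_\pi$, so either quantity could be used here.

A *target* is a pair $(\theta,T)\in\mathcal A\times\mathbb N$, with *location* $\theta$ and *resolution* $T^{-1/2}$. The *size* of a nonempty set of targets is the larger of the diameter of its locations and its largest resolution. It is at most $2$. Distances between sets of targets refer to their locations. For a set $P$ of targets, $P[x,\rho]$ consists of those with location in $B(x,\rho)$ and resolution at most $\rho$.

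**Definition 2.** A *fork of depth $0$* is a single target. A *fork of depth $k+1$* is a union of two forks $F_0,F_1$ of depth $k$, its *halves*, such that
$$\mathrm{dist}(F_0,F_1)\ge4\max\{\mathrm{size}(F_0),\mathrm{size}(F_1)\}.$$
The *metric Strahler number* $\mathrm{Str}(P)$ is the supremum of the depths of forks contained in $P$, with $\mathrm{Str}(\emptyset)=-1$. We put $\mathrm{Str}(\mathcal E,T)=\mathrm{Str}(\mathcal E\times\{T\})$.

If the halves of $F$ are at distance $s$, then
$$4\,\mathrm{size}(F_i)\le s\le\mathrm{size}(F)\le\tfrac32s. \tag{2}$$
The forks obtained by halving repeatedly are the *subforks* of $F$. Two disjoint subforks are at distance at least four times the larger of their sizes.

A dyadic cube of level $m$ has side $2^{2-m}$. The last level with side at least $T^{-1/2}$ is $m(T)=\lfloor\log_2(4\sqrt T)\rfloor$. Let $H(\mathcal E,T)$ be the Strahler number of the tree of cubes of level at most $m(T)$ that meet $\mathcal E$. Then
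$$H(\mathcal E,T)=\min_\chi\max_{\theta\in\mathcal E}D_\chi(\theta,T). \tag{3}$$
Indeed, at each vertex it is best to select a child of largest value. The resulting value is the larger of that child's value and one plus the second largest, which is the Strahler recursion.

## 3 Estimation at an unknown scale

The procedure $\mathsf{Tune}$ takes a point $x\in\mathcal A$ and a number $b\in[0,2]$. It estimates $\theta$ to within a small fraction of the unknown quantity
$$L=\sqrt{\|\theta-x\|^2+b^2}.$$
Fix $h=2^{28}$; we make no attempt to optimize constants. Put $\varphi(a)=(1,a)\in\mathbb R^{d+1}$. We use the theorem of Kiefer and Wolfowitz (1960) in the following form. Every finite nonempty $X\subseteq\mathcal A$ carries a distribution $q$ such that, with $V=\sum_aq(a)\varphi(a)\varphi(a)^{\mathsf T}$, each $\varphi(a)$ with $a\in X$ lies in the range of $V$ and satisfies $\|\varphi(a)\|_{V^+}^2\le d+1$.

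**Procedure $\mathsf{Tune}(x,b)$.**

1. *Listen.* Play $x$ until the sum of $\ell_t+b^2/2$ over this step first reaches $h$. If this takes $\tau$ rounds, put $\hat L=\sqrt{2h/\tau}$ and $\rho=\hat L/128$.
2. *Locate.* Choose a finite $\rho/8$-net $X$ inside $\mathcal A\cap B(x,2\hat L)$, with $q$ and $V$ as above. Play $n=\lceil h^2(d+1)^2/\rho^2\rceil$ independent draws from $q$, and form
$$\hat\Delta(a)=\frac1n\sum_t\varphi(a)^{\mathsf T}V^+\varphi(a_t)\,\ell_t .$$
3. Return $(y,\rho)$, where $y$ minimizes $\hat\Delta$ over $X$.

A completed call lasts at least $\rho^{-2}$ rounds and has $\|y-x\|\le2\hat L$. We say that it *succeeds* if $\rho\le L/64$ and $\|y-\theta\|\le\rho/2$. The next lemma is proved in Appendix A.

**Lemma 3.** *If $L=0$, the call never ends and has no regret. If $L>0$, then under any admissible noise and conditionally on the preceding history:*

1. *the call ends almost surely and has expected regret at most $C_0d^2$;*
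2. *it succeeds with probability at least $1-21/h$;*
3. *$\mathbb E(\hat L/L-2)_+\le4/h$.*

## 4 Algorithm for arbitrary regret profiles: Strahler-VN

A *profile* is a function $g:\mathcal A\times\mathbb N\to[1,\infty]$, which we regard as a requested regret bound. It is *feasible* if
$$\mathrm{Str}(\{g\le k\})\le k\qquad\text{for all real }k\ge1 .$$

Let $Q$ be a nonempty set of targets with $\mathrm{Str}(Q)<\infty$, and let $b$ be the infimum of the sizes of its forks of maximal depth. Take such forks with sizes tending to $b$, and one location from each. By compactness we may assume that these locations converge to some $x\in\mathcal A$. We call $(x,b)$ a *pivot* of $Q$.

**Algorithm 1: Strahler-VN.** Require a feasible profile $g$. Start from any $x\in\mathcal A$ and $b=0$.

For stages $j=0,1,2,\dots$, set $P=\{g\le2^j\}$ and repeat the following $8(2^j+2)$ times:

1. $(y,\rho)\leftarrow\mathsf{Tune}(x,b)$.
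2. Replace $(x,b)$ by a pivot of $P[y,\rho]$, or by $(y,0)$ if that set is empty.

The algorithm does not use the horizon. Only countably many pairs $(x,b)$ can be reached, so the choices of nets and pivots can be fixed in advance and raise no question of measurability.

## 5 Pivots and the dyadic tree

The results of this section are deterministic, and their proofs are in Appendix B. The first says that zooming in anywhere, relative to a pivot, lowers the Strahler number.

**Lemma 4.** *Let $(x,b)$ be a pivot of $Q$. For $\theta\in\mathcal A$ put $L=\sqrt{\|\theta-x\|^2+b^2}$. Then*
$$\mathrm{Str}(Q[\theta,L/16])<\mathrm{Str}(Q).$$

The second identifies feasible profiles with routings.

**Theorem 5.** *There is a constant $K_d\ge1$ with the following properties.*

1. *For every routing $\chi$, the profile $K_d(1+D_\chi)$ is feasible.*
2. *For every feasible profile $g$, some routing satisfies $D_\chi\le K_dg$ on all targets.*

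*Proof sketch.* A fork meets at most $2^d$ cubes of its own scale, and the routing leads from each of them to one point. Among $2^{d+1}$ subforks, one is far from all these points, so it is reached only through a wrong turn. Conversely, each level has boundedly many cubes near a pivot, and these can be routed with boundedly many wrong turns. All other cubes have smaller Strahler number by Lemma 4, which allows an induction. ∎

## 6 Regret analysis

**Theorem 6.** *Let $\mathcal A\subseteq\mathbb S^{d-1}$ be compact.*

1. *For every feasible profile $g$, Strahler-VN satisfies $\bar R_\pi(\theta,T)\le Cd^2g(\theta,T)$ for all targets.*
2. *For every policy $\pi$, the profile $\max\{1,80R_\pi\}$ is feasible.*

*Proof sketch.* Each call costs $O(d^2)$, so for part 1 it suffices to count calls. The function $\rho\mapsto\mathrm{Str}(P[\theta,\rho])$ changes at no more than $\mathrm{Str}(P)+1$ dyadic scales. A successful call passes one of these scales. A failed call moves back only a few scales on average. For part 2, two halves at distance $s$ cannot be told apart reliably in $s^{-2}$ rounds, and confusing them costs order $s^2$ per round. Different depths of a fork thus contribute constant regret in disjoint time windows. The full proofs are in Appendices C and D. ∎

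The next corollary is the precise form of Theorem 1.

**Corollary 7.**

1. *For every routing $\chi$ there is a policy with $\bar R_\pi\le C_d(1+D_\chi)$. For every policy $\pi$ there is a routing with $D_\chi\le C_d(1+R_\pi)$. Both bounds hold for all $\theta$ and $T$ at once.*
2. *For every nonempty $\mathcal E\subseteq\mathcal A$ and every $T$, we have $1+R^*(\mathcal E,T)\asymp_d1+H(\mathcal E,T)$ and*
$$\tfrac1{80}\mathrm{Str}(\mathcal E,T)\le R^*(\mathcal E,T)\le Cd^2\big(1+\mathrm{Str}(\mathcal E,T)\big). \tag{4}$$
*One policy attains the upper bound for all $T$.*
3. *For every Borel prior $\nu$ on $\mathcal A$,*
$$1+\inf_\pi\int R_\pi(\theta,T)\,d\nu(\theta)\ \asymp_d\ 1+\sum_{Q}\Big(\nu(Q)-\max_{Q'\text{ child of }Q}\nu(Q')\Big),$$
*where the sum runs over dyadic cubes of level less than $m(T)$.*

By the chain rule, the entropy of the discretized prior is a similar sum, with the entropy of the next step in place of the probability of guessing that step wrongly. This accounts for the difference between regret and entropy.

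**Note.** By (2), $\mathrm{Str}(\mathcal E,T)\le\log_4(2\sqrt T)$. Hence (4) gives regret $O(d^2\log T)$ for every set, including the whole sphere. Neither side of (4) can be improved by more than a constant factor in general. The upper bound is attained by the sphere for large $T$ (Appendix D). The lower bound is attained by a great circle, on which the algorithm can be run with $d=2$.

**Corollary 8.** *Write $N=N(\mathcal E,T^{-1/2})$.*

1. *For $T\ge16$,*
$$\frac{\log N}{C_d\log\log T}\le1+R^*(\mathcal E,T)\le C_d(1+\log N).$$
2. *$R^*(\mathcal E,T)=o(\log T)$ if and only if $\mathcal E$ has upper box dimension zero.*
3. *If $f:\mathbb N\to[1,\infty)$ is nondecreasing and $f(2T)\le f(T)+1$, then some compact subset of the circle has $1+R^*(\mathcal E,T)\asymp f(T)$, with constants depending on $f$.*

The first two rows of the table attain the two ends of part 1.

For the last corollary, recall that the packing dimension of $S$ is the infimum, over countable covers of $S$, of the supremum of the upper box dimensions of the pieces (Falconer, 2003, Chapter 3).

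**Corollary 9.** *Let $S\subseteq\mathcal A$ be nonempty.*

1. *Some policy has $\sup_TR_\pi(\theta,T)<\infty$ for every $\theta\in S$ if and only if $S$ is countable.*
2. *Some policy has $R_\pi(\theta,T)=o(\log T)$ for every $\theta\in S$ if and only if $S$ has packing dimension zero.*

*In both cases the policy can be chosen to have regret $O_d(\log T)$ uniformly on $\mathcal A$.*

## 7 Open problems

- The two sides of (4) differ by a factor of order $d^2$ because forks are binary. Is there an explicit weighted Strahler number, allowing many branches at one scale, that gives the regret up to absolute constants?
- On the sphere the gap is a squared distance, and Lemma 4 depends on this. For a general convex action set with known optimal value, the natural replacement for the dyadic tree is a tree of caps. Does its Strahler number determine the regret?
- We have not addressed the cost of computing pivots. Does a simpler method, such as Thompson sampling, attain the Bayes regret of Corollary 7 for every prior?

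## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 3

Condition on the preceding history and number the rounds of the call from $1$. If $L=0$, then $x=\theta$ and $b=0$, and all losses vanish by (1). Assume from now on that $L>0$, and put $\mu=L^2/2\le4$.

**Listening time.** The increments $\ell_t+b^2/2$ have conditional mean $\mu$, and $\ell_t^2$ has conditional mean at most $2\mu$. Put $\tau_n=\min\{\tau,n\}$ and $u_n=\mu\,\mathbb E\tau_n$. Before its last increment the sum is below $h$, so optional stopping gives
$$u_n\le h+2+\mathbb E|\ell_{\tau_n}|\le h+2+\Big(\mathbb E\sum_{t\le\tau_n}\ell_t^2\Big)^{1/2}\le h+2+\sqrt{2u_n}.$$
Thus $u_n\le2h$ for all $n$. Since $L^2/\hat L^2=\mu\tau/h$, we obtain
$$\mu\,\mathbb E\tau\le2h,\qquad\mathbb E[L^2/\hat L^2]\le2. \tag{5}$$

**Accuracy of the scale.** The martingale $M_n=\sum_{t\le\tau_n}(\ell_t-\Delta(x))$ has $\mathbb EM_n^2\le2\mu n$. For $z\ge\sqrt2$, the event $\hat L\ge zL$ means that $\mu\tau\le h/z^2$. This forces $M_n\ge h/2$ at $n=\lfloor h/(z^2\mu)\rfloor$. By Chebyshev's inequality,
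$$\Pr(\hat L\ge zL)\le\frac8{hz^2}.$$
Integrating over $z\ge2$ proves part 3.

The event $\hat L<L/\sqrt2$ means that $\mu\tau>2h$. At $n=\lfloor2h/\mu\rfloor$ it forces $M_n<h-\mu n\le-h/2$, which has probability at most $16/h$. Hence, with probability at least $1-20/h$,
$$L/\sqrt2\le\hat L\le\sqrt2L. \tag{6}$$

**Accuracy of the location.** Condition on the listening step and assume (6). Then $\rho\le L/64$ and $\theta\in B(x,2\hat L)$, and every $a\in X$ has $\|a-\theta\|\le4\hat L$. Write $\Delta(a)=\langle\vartheta,\varphi(a)\rangle$ with $\vartheta=(1,-\theta)$, and put
$$Z=\frac1n\sum_t\big(\ell_t\varphi(a_t)-V\vartheta\big).$$
The summands are martingale differences, and $\hat\Delta(a)-\Delta(a)=\varphi(a)^{\mathsf T}V^+Z$ for $a\in X$. By Cauchy–Schwarz, the design property and (1),
$$\mathbb E\max_{a\in X}\big(\hat\Delta(a)-\Delta(a)\big)^2\le(d+1)\,\mathbb E\|Z\|_{V^+}^2\le\frac{16\hat L^2(d+1)^2}{n}\le\frac{2^{18}\rho^4}{h^2}.$$
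The largest error therefore exceeds $\rho^2/32$ with probability at most $2^{28}/h^2=1/h$. Otherwise, comparing $y$ with a net point within $\rho/8$ of $\theta$ gives
$$\Delta(y)\le\frac{\rho^2}{128}+\frac{\rho^2}{16}\le\frac{\rho^2}8 .$$
So $\|y-\theta\|\le\rho/2$, which proves part 2.

**Regret.** Listening costs at most $2h$ in expectation, by (5). Whether or not (6) holds, each locating round costs at most $\frac12(2\hat L+L)^2\le4\hat L^2+L^2$. As $\hat L^2\le2h$, there are at most $2^{15}h^2(d+1)^2/\hat L^2$ such rounds. By (5), their expected regret is at most $6\cdot2^{15}h^2(d+1)^2$. This proves part 1. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 4

Let $j=\mathrm{Str}(Q)$, and let $F_n$ be the forks that define the pivot. Suppose that $Q[\theta,L/16]$ contains a fork $G$ of depth $j$. Then $L>0$ and $b\le\mathrm{size}(G)\le L/8$, so $\|\theta-x\|\ge7L/8$. It follows that
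$$\liminf_n\mathrm{dist}(F_n,G)\ge\frac{7L}8-\frac L{16}-\frac L8>\frac L2\ge4\max\{b,\mathrm{size}(G)\}.$$
For large $n$, the union $F_n\cup G$ is a fork of depth $j+1$ in $Q$, a contradiction. ∎

### B.2 Proof of Theorem 5

**Part 1.** Put $n_0=d+1+\lceil\log_4(2\sqrt d)\rceil$. For a fork $F$, let $\sigma(F)$ be the power of two in $[\mathrm{size}(F),2\,\mathrm{size}(F))$.

Suppose that $F$ has depth at least $n_0$. Its locations meet at most $2^d$ cubes of side $\sigma(F)$. Following $\chi$ from each of these cubes gives at most $2^d$ limit points.

Halving $F$ a total of $d+1$ times gives $2^{d+1}$ subforks $G$. Their closed $\mathrm{size}(G)$-neighborhoods are pairwise disjoint. So one subfork $G$ is at distance greater than $\mathrm{size}(G)$ from every limit point.

Halve $G$ a further $n_0-d-1$ times to obtain a subfork $F'$. By (2), $2\sqrt d\,\mathrm{size}(F')\le\mathrm{size}(G)$. A cube of side $\sigma(F')$ that meets $F'$ has diameter less than $\mathrm{size}(G)$, so its closure contains none of the limit points. Hence the path to each location of $F'$ makes a wrong turn into a cube with side in $[\sigma(F'),\sigma(F))$. This side is at least the resolution of every target of $F'$.

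When the argument is repeated inside $F'$, the ranges of sides are disjoint. A fork of depth $n$ therefore contains a target with $D_\chi\ge\lfloor n/n_0\rfloor$, and so with $n_0(1+D_\chi)>n$. This shows that $K_d(1+D_\chi)$ is feasible whenever $K_d\ge n_0$.

**Part 2.** For a finite nonempty set $P$ of targets, let $\mathcal T(P)$ be the union of their paths, where the path of $(\theta,T)$ ends at level $m(T)$. We first show that $\mathcal T(P)$ has a routing with at most $W(\mathrm{Str}(P)+1)$ wrong turns on each path, where $W$ depends only on $d$. We use induction on $j=\mathrm{Str}(P)$.

Let $(x,b)$ be a pivot of $P$. Call a cube $Q\in\mathcal T(P)$ *near* if
$$\sqrt{\mathrm{dist}(x,Q)^2+b^2}\le16\,\mathrm{diam}(Q).$$
The root is near, parents of near cubes are near, and each level contains at most $W=W(d)$ near cubes.

A finite rooted tree with at most $W$ vertices per level has a routing with at most $W-1$ wrong turns per path. To see this, route along a longest path and recurse on the subtrees hanging from it, each of which has at most $W-1$ vertices per level. Route the near cubes in this way.

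Now let $Q\in\mathcal T(P)$ be a cube that is not near but whose parent is. Let $P_Q$ consist of the targets with location in $Q$ and resolution at most the side of $Q$. This set is nonempty, and $\mathcal T(P)$ and $\mathcal T(P_Q)$ agree below $Q$. For any location $\theta$ of $P_Q$, the number $L$ of Lemma 4 exceeds $16\,\mathrm{diam}(Q)$. Thus $P_Q\subseteq P[\theta,L/16]$ and $\mathrm{Str}(P_Q)\le j-1$. In particular, no such $Q$ exists when $j=0$. Route below $Q$ by induction. Every path then has at most $(W-1)+1+Wj=W(j+1)$ wrong turns.

Next let $g$ be feasible, and fix a finite set of targets on which $g$ is finite. Let $P_j$ be its subset where $g\le2^j$. For each nonempty $P_j$, take the routing $\chi_j$ of $\mathcal T(P_j)$ just constructed. At a cube $Q$, let $\chi$ follow $\chi_j$ for the least $j$ with $Q\in\mathcal T(P_j)$, and choose arbitrarily where this does not determine a child.

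Along the path of a target in $P_{j_0}$, this index is nondecreasing and at most $j_0$. The stretch with index $j$, together with the step that leaves it, has at most $W(2^j+1)+1\le3W2^j$ wrong turns. Choosing $j_0$ minimal gives $D_\chi\le6W2^{j_0}\le12Wg$ on our finite set.

The space of routings is a product of finite sets, hence compact. Each constraint $D_\chi(\theta,T)\le12Wg(\theta,T)$ involves only finitely many cubes. So a single routing satisfies all the constraints, and we may take $K_d=\max\{n_0,12W\}$. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 6, part 1

Fix a target $(\theta,T)$ and an admissible noise. Call an invocation of $\mathsf{Tune}$ *active* if it begins by round $T$ and has $L>0$. No call after an inactive one is active.

**Lemma 10.** *Let $(\theta,T)\in P$ and $\mathrm{Str}(P)\le k$. Iterate the two steps of Algorithm 1 with $P$ fixed, from any state and any history. The expected number of active calls is at most $2(k+2)$.*

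*Proof.* The function $\phi(\rho)=\mathrm{Str}(P[\theta,\rho])$ is nondecreasing, with values in $[-1,k]$. Call an integer $m$ *critical* if $\phi(2^m)>\phi(2^{m-1})$. At most $k+1$ integers are critical. Let $\Psi(L)$ count the critical $m$ with $2^m\le L/16$. Give a call the potential $\Phi=1+\Psi(L)$ if it is active, and $\Phi=0$ otherwise.

Consider an active call with output $(y,\rho)$, and use primes for the next call. The update always satisfies
$$\|x'-y\|\le\rho,\qquad b'\le2\rho. \tag{7}$$

**A success lowers the potential.** Suppose that the call succeeds. If the next call is inactive, then $\Phi'\le\Phi-1$. Otherwise $L'>0$. Moreover $\rho\ge T^{-1/2}$, since the call lasted at least $\rho^{-2}$ rounds. Hence $Q=P[y,\rho]$ contains $(\theta,T)$, and $(x',b')$ is a pivot of $Q$.

From (7) and $\|y-\theta\|\le\rho/2$ we get $L'\le\frac52\rho$ and
$$P[\theta,L'/16]\subseteq Q\subseteq P[\theta,\tfrac32\rho].$$
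Lemma 4 now gives $\phi(L'/16)<\mathrm{Str}(Q)\le\phi(\frac32\rho)$. Round the first argument down and the last one up to powers of two. This produces a critical $m$ with
$$L'/16<2^m<3\rho\le L/16 .$$
So again $\Phi'\le\Phi-1$.

**A failure raises it little.** In every case, (7) gives $L'\le L+2\hat L+3\rho\le L+3\hat L$. Counting the powers of two between $L/16$ and $L'/16$,
$$\Phi'-\Phi\le1+\log_2(1+3\hat L/L)\le3+\hat L/L\le5+(\hat L/L-2)_+ .$$

Let $p\le21/h$ be the conditional probability of failure. By Lemma 3, the conditional expected change of the potential at an active call is at most
$$-(1-p)+5p+4/h\le-1+130/h\le-\tfrac12 .$$
The potential is nonnegative and starts at no more than $k+2$. Summing over calls proves the lemma. ∎

We may assume that $g(\theta,T)<\infty$. Let $j_0\ge0$ be minimal with $2^{j_0}\ge g(\theta,T)$. Lemma 10 applies to every stage $j\ge j_0$, with $k=2^j$. Stage $j+1$ can begin by round $T$ only if all $8(2^j+2)$ calls of stage $j$ are active. By Markov's inequality, this has conditional probability at most $1/4$.

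Stage $j$ has at most $24\cdot2^j$ calls. So the expected number of calls that begin by round $T$ is at most
$$24\sum_{j\le j_0}2^j+24\sum_{j>j_0}2^j\,4^{j_0-j}\le72\cdot2^{j_0}\le144\,g(\theta,T).$$
By Lemma 3, each has conditional expected regret at most $C_0d^2$, even when it is run to completion. ∎

### C.2 Proof of Corollary 7

Part 1 combines Theorems 5 and 6. The comparison with $H(\mathcal E,T)$ follows from part 1 and (3). The lower bound in (4) is Theorem 11 below.

For the upper bound, put $g(\theta,T)=1+\mathrm{Str}(\mathcal E,T)$ for $\theta\in\mathcal E$, and $g=\infty$ elsewhere. Take a fork in $\{g\le k\}$ and replace all its horizons by the largest one, $T^*$. Distances are unchanged and sizes do not grow, so the result is a fork in $\mathcal E\times\{T^*\}$. Its depth is at most $\mathrm{Str}(\mathcal E,T^*)\le k-1$. Thus $g$ is feasible, and Theorem 6 applies.

For part 3, note that
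$$\int D_\chi(\theta,T)\,d\nu(\theta)=\sum_Q\big(\nu(Q)-\nu(\chi(Q))\big),$$
where the sum runs over levels below $m(T)$. The right side is minimized by the *greedy routing*, which always selects a child of largest mass. Now apply part 1. ∎

### C.3 Proof of Corollary 8

The following count is in the style of Ehrenfeucht and Haussler (1989). For a fixed routing, the number of cubes of level $m$ reached with at most $w$ wrong turns is at most
$$\sum_{i\le w}\binom mi2^{di}\le(1+m2^d)^w. \tag{8}$$
If $w\le\varepsilon m$ with $\varepsilon\le1/2$, the left side is at most $2^{m\eta(\varepsilon)}$. Here $\eta(\varepsilon)$ is $d\varepsilon$ plus the binary entropy of $\varepsilon$, and it tends to $0$ with $\varepsilon$.

Each cube of level $m(T)$ is covered by $C_d$ balls of radius $T^{-1/2}$. Together with (3) and Corollary 7, this gives the lower bound in part 1. It also shows that regret $o(\log T)$ forces $N=T^{o(1)}$.

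Conversely, the locations of a fork in $\mathcal E\times\{T\}$ are $4T^{-1/2}$-separated, so
$$2^{\mathrm{Str}(\mathcal E,T)}\le N. \tag{9}$$
With (4), this completes parts 1 and 2.

For part 3, identify an angle $u\in[0,1]$ with $(\cos u,\sin u)$. This multiplies distances by factors in $[0.95,1]$. For $I\subseteq\mathbb N$, put
$$\mathcal E_I=\Big\{\sum_{n\in I}\omega_n8^{-n}:\omega_n\in\{0,1\}\Big\},\qquad k(T)=\#\{n\in I:8^{-n}\ge T^{-1/2}\}.$$
Fixing the first $k(T)$ digits leaves an interval of length at most $\frac87T^{-1/2}$, so $N\le2^{k(T)}$.

The points that use only the first $k(T)-1$ digits form a fork. Indeed, at digit $n$ the two halves have size at most $8^{-n}/7$ and distance at least $0.95\cdot\frac67\,8^{-n}$. With (9), we get
$$k(T)-1\le\mathrm{Str}(\mathcal E_I,T)\le k(T),\qquad N\asymp2^{k(T)}. \tag{10}$$

Let $I$ consist of the $n\ge1$ at which $\lfloor f(64^n)/6\rfloor$ increases. Each increase is by exactly one, so $k(T)=f(T)/6+O_f(1)$. Part 3 follows from (4) and (10). ∎

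### C.4 The examples in the table

The second row is (10) with $I=\{2^i:i\ge1\}$. In the other four rows, the interval $[2^{-j-1},2^{-j}]$ contains order $J_j$ angles, with gaps of order $2^{-j}/J_j$. The values of $J_j$ are $1$, $\log j$, $j$ and $2^j$, respectively. Summing over these intervals gives the stated covering numbers.

For the upper bounds on regret, take a fork of depth $k\ge1$ whose largest angle is $u$. By (2), $u\ge4T^{-1/2}$, and the half containing $u$ lies in $[u/2,u]$. Hence $2^{k-1}\le C\max_{j\le\log_2T}J_j$.

For the lower bounds, suppose that in some interval of length $\lambda$, every subinterval of length $\gamma\ge T^{-1/2}$ contains an angle. Repeatedly keeping the first and last eighth of each interval produces a fork of depth $\lfloor\log_8(\lambda/\gamma)\rfloor$. For large $T$, apply this with $j=\lfloor\frac15\log_2T\rfloor$ and $\gamma$ of order $2^{-j}/J_j$. In the first row, any two points already give a fork of depth $1$. The table now follows from (4).

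### C.5 Proof of Corollary 9

By Corollary 7, it suffices to prove both statements with $D_\chi$ in place of $R_\pi$. The final assertion then holds because $D_\chi(\theta,T)\le m(T)$.

**Necessity.** A point with finitely many wrong turns is determined by the cube in which it makes the last one, or by the root if it makes none. So there are only countably many such points.

Suppose that $D_\chi(\theta,T)=o(\log T)$ on $S$, and fix $\varepsilon\in(0,1/2]$. Then $S$ is covered by the sets
$$\{\theta:D_\chi(\theta,T)\le\varepsilon m(T)\text{ for all }T\ge n\},\qquad n\in\mathbb N .$$
By (8), each has upper box dimension at most $\eta(\varepsilon)$. Letting $\varepsilon\to0$ shows that $S$ has packing dimension zero.

**Sufficiency.** Under the greedy routing of a probability measure $\nu$, each wrong turn at least halves the mass of the current cube. Therefore
$$D_\chi(\theta,T)\le\log_2\frac1{\nu(Q)},$$
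where $Q$ is the cube of level $m(T)$ that contains $\theta$. If $S$ is countable, take $\nu$ with an atom at each of its points.

If $S$ has packing dimension zero, then for each $i\ge1$ cover it by nonempty subsets $S_{ij}$, $j\ge1$, of upper box dimension less than $1/i$. Choose one point of $S_{ij}$ in each level-$m$ cube that meets it, and let $\nu_{ijm}$ be uniform on these points. Take $\nu$ proportional to $\sum_{i,j,m\ge1}(ijm)^{-2}\nu_{ijm}$. For $\theta\in S_{ij}$ and large $m=m(T)$,
$$D_\chi(\theta,T)\le m/i+2\log_2(ijm)+O(1).$$
Every $\theta\in S$ lies in some $S_{ij}$ for each $i$, so $D_\chi(\theta,T)=o(\log T)$. ∎

## Appendix D. Minimax lower bounds for Born noise

**Theorem 11.** *For every policy $\pi$ and every fork $F$ of depth $k$,*
$$2^{-k}\sum_{(\theta,T)\in F}R_\pi(\theta,T)\ge\frac k{80}.$$

In particular, a fork in $\{\max(1,80R_\pi)\le\kappa\}$ has depth at most $\kappa$. This is part 2 of Theorem 6.

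*Proof.* **Two parameters.** Let an action make angles $\alpha$ and $\alpha'$ with $\theta$ and $\theta'$. The probabilities of reward $1$ are $\cos^2(\alpha/2)$ and $\cos^2(\alpha'/2)$. The two reward laws therefore have Hellinger affinity
$$\cos\frac{\alpha-\alpha'}2\ge\sqrt{1-\tfrac14\|\theta-\theta'\|^2},$$
by the triangle inequality for angles.

Let $P_t$ and $P'_t$ be the two laws of the history up to and including $a_t$, and let $A_t$ be their affinity. Integrating out one round at a time gives
$$A_t^2\ge\big(1-\tfrac14\|\theta-\theta'\|^2\big)^{t-1}\ge1-\tfrac14(t-1)\|\theta-\theta'\|^2 .$$
Cauchy–Schwarz gives $\int\min(dP_t,dP_t')\ge A_t^2/2$. Also, the gaps of any action under $\theta$ and $\theta'$ sum to at least $\frac14\|\theta-\theta'\|^2$. Consequently, if $s\le\|\theta-\theta'\|\le\frac32s$ and $t-1<s^{-2}$, then $A_t^2\ge7/16$ and
$$\mathbb E_\theta\big[1-\langle\theta,a_t\rangle\big]+\mathbb E_{\theta'}\big[1-\langle\theta',a_t\rangle\big]\ge\frac{7s^2}{128}. \tag{11}$$

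**Time windows.** For a subfork $G$ of positive depth, including $F$ itself, let $s_G$ be the distance between its halves. Let $s_G^+$ be the corresponding distance for the parent of $G$, with $s_F^+=\infty$. Define
$$I_G=\{t\ge1:(s_G^+)^{-2}\le t-1<s_G^{-2}\}.$$
The windows along any chain of subforks are disjoint.

For $G\ne F$, (2) gives $s_G\le s_G^+/4\le1/2$, so $|I_G|\ge\frac{15}{16}s_G^{-2}-1\ge\frac12s_G^{-2}$. For $G=F$ we have $|I_F|\ge s_F^{-2}$. Every target of $G$ has horizon at least $16s_G^{-2}$, so $I_G$ ends before that horizon.

Pair the targets in the two halves of $G$. By (2), inequality (11) applies to each pair with $s=s_G$, at every $t\in I_G$. Averaged over the targets of $G$, the regret during $I_G$ is thus at least
$$\frac12s_G^{-2}\cdot\frac{7s_G^2}{256}=\frac7{512}>\frac1{80}.$$
The subforks of a given depth partition $F$ into equal parts. Summing over the $k$ positive depths proves the theorem. ∎

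**The factor $d^2$.** A van Trees computation (see Gill and Levit, 1995) shows that this factor in (4) is needed. Let $\theta$ be uniform on $\mathbb S^{d-1}$. After $t$ rounds the posterior density is proportional to $\prod_{s\le t}(1+r_s\langle\theta,a_s\rangle)$. Let $S_t$ be the spherical gradient of its logarithm.

Given $\theta$, the sequence $S_t$ is a martingale whose increments have second moment at most $1$. Hence $\mathbb E\|S_t\|^2\le t$. The tangent field $a-\langle\theta,a\rangle\theta$ has divergence $-(d-1)\langle\theta,a\rangle$. With $z_t=\mathbb E\langle\theta,a_{t+1}\rangle$, integration by parts, Cauchy–Schwarz and Jensen's inequality give
$$(d-1)|z_t|=\big|\mathbb E\big\langle a_{t+1}-\langle\theta,a_{t+1}\rangle\theta,\ S_t\big\rangle\big|\le\sqrt{t(1-z_t^2)} .$$
It follows that
$$1-z_t\ge\frac{1-z_t^2}2\ge\frac{(d-1)^2}{2\big(t+(d-1)^2\big)} .$$
Summing over $0\le t<T$ gives
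$$R^*(\mathbb S^{d-1},T)\ge\frac{(d-1)^2}2\log\Big(1+\frac T{(d-1)^2}\Big).$$
For $T\ge d^4$, this matches the upper bound in (4) up to an absolute constant.
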